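# Expected versus Actual Shapley Values of Monotone Boolean Functions: Junta Theorems and Applications to Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected Shapley value of a fact in a probabilistic database is an average over possible worlds. We ask how many facts must be verified to estimate the Shapley values of the world that actually holds. For monotone Boolean functions, with independent probabilities bounded below by a constant, the number needed is bounded independently of the function and of the number of facts. Verifying the $k$ facts of largest expected Shapley value leaves mean squared Euclidean error $O(1/\log k)$ and expected maximum error $O(\log\log k/\log k)$. Already for probabilities $1/2$, both rates are worst-case optimal, even among adaptive strategies. Among semivalues, a size-independent guarantee in the maximum norm holds exactly when the mixing measure has no atom, so it fails for the normalized Banzhaf value. For a fixed union of conjunctive queries, again with probabilities bounded below, expected Shapley values determine up to a constant factor the variance left by any set of verifications, and the squared error improves to $O(1/k)$.

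## 1 Introduction

Shapley values explain a query answer by dividing the credit for it among the facts of the database. When the facts are uncertain, each possible world has its own explanation. Karmakar, Monet, Senellart and Bressan [14] study the average of these explanations, the *expected Shapley value*. They show that computing it is polynomial-time equivalent to probabilistic query evaluation.

The average can be far from the explanation in every single world. A user who wants the true explanation can *verify* some facts, that is, find out whether they hold. How many verifications are needed, and do expected Shapley values indicate which ones to make?

Even the query answer may require verifying a constant fraction of the database, as the majority function shows. We prove that Shapley values behave differently. For monotone functions and probabilities bounded below, the vector of all Shapley values is close to a *junta*, a function of boundedly many facts. These can be taken to be the facts of largest expected Shapley value.

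Our contributions, all for monotone functions and independent facts, are as follows. After the definitions in Section 2, we prove the junta theorem in Section 3 (Theorem 3.1), along with matching lower bounds (Theorem 3.5). For example, if all probabilities are at least a fixed $p\le 1/2$, then $(1/\eta)^{\Theta(1/\eta)}$ verifications are necessary and sufficient in the worst case to bring the expected maximum error down to $\eta$. In Section 4 we determine which semivalues have a junta theorem in the maximum norm (Theorem 4.1). In Section 5 we bound the remaining variance instance by instance, first for arbitrary probabilities (Theorem 5.1), then up to a constant factor for bounded-width DNFs with probabilities bounded below (Theorem 5.3). Section 6 applies these results to databases, and Section 7 discusses related work.

## 2 Preliminaries

**Shapley vectors.** Let $V$ be finite and let $\varphi:2^V\to\{0,1\}$ be monotone. The random *world* $Z\subseteq V$ contains each $x$ independently with probability $p_x\in(0,1]$. For $x\in Z$, put
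$$\mathrm{Sh}_x(Z)=\sum_{S\subseteq Z\setminus x}\frac{|S|!\,(|Z|-|S|-1)!}{|Z|!}\,\big[\varphi(S\cup x)-\varphi(S)\big],$$
and put $\mathrm{Sh}_x(Z)=0$ for $x\notin Z$. The expected Shapley value of [14] is $e_x=\mathbb E\,\mathrm{Sh}_x(Z)$. The vector $\mathrm{Sh}(Z)$ is nonnegative and its entries sum to $\varphi(Z)-\varphi(\emptyset)$. Hence $\sum_x e_x\le1$.

**Verification.** A *$k$-strategy* knows $\varphi$ and the probabilities. It asks at most $k$ questions of the form "is $x\in Z$?", possibly adaptively and at random, and outputs an estimate $X\in\mathbb R^V$. Our upper bounds use the simplest strategies, which verify a fixed set $J$ and output
$$\mathrm{Sh}^J=\mathbb E[\mathrm{Sh}(Z)\mid Z\cap J].$$
This is the vector of expected Shapley values after the probabilities in $J$ are replaced by the observed truth values. The *residual variance* of $J$ is $\mathrm{Var}(J)=\mathbb E\|\mathrm{Sh}-\mathrm{Sh}^J\|_2^2$.

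*Example 2.1.* The running example of [14] is $(A\wedge a)\vee(C\wedge c)$, with probabilities $0.4,0.5,0.6,0.8$. Its Shapley vector is $(\frac12,\frac12,0,0)$, $(0,0,\frac12,\frac12)$, $(\frac14,\frac14,\frac14,\frac14)$ or $0$, with respective probabilities $0.104$, $0.384$, $0.096$ and $0.416$. The mean is $(0.076,0.076,0.216,0.216)$. Verifying $C$ and $c$ lowers the variance from about $0.163$ to $0.0608$.

**Thinning.** For $t\in[0,1]$, obtain $Z_t$ by keeping each element of $Z$ independently with probability $t$. For $f:2^V\to\mathbb R$, define
$$T_tf(Z)=\mathbb E[f(Z_t)\mid Z],\qquad \partial_xf(Z)=f(Z\cup x)-f(Z\setminus x),\qquad D_xf(Z)=\mathbf 1_{x\in Z}\,\partial_xf(Z),$$
and write $Df=(D_xf)_{x\in V}$. We have $T_sT_t=T_{st}$ and $\partial_xT_tf=t\,T_t\partial_xf$. Consequently, for $x\in Z$,
$$\mathbb E\big[f(Z_t)(\mathbf 1_{x\in Z_t}-t)\mid Z\big]=(1-t)\,D_xT_tf(Z).\tag{1}$$
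Given $Z$, the variables $\mathbf 1_{x\in Z_t}-t$ for $x\in Z$ are orthogonal and have variance $t(1-t)$. For $0<t<1$, Bessel's inequality therefore gives
$$\|DT_tf\|_2^2\le\frac{t}{1-t}\,T_t(f^2).\tag{2}$$

Let $g_x=\partial_x\varphi$, which takes values in $\{0,1\}$. Define $A_t(Z)\in[0,1]^V$ by $A_t(Z)_x=\mathbf 1_{x\in Z}T_tg_x(Z)$, so that $A_t=t^{-1}DT_t\varphi$ for $t>0$. Owen's formula [18] reads
$$\mathrm{Sh}=\int_0^1A_t\,dt.\tag{3}$$
Finally, put $F(t)=\mathbb E\varphi(Z_t)$ and $I_x(t)=\mathbb Eg_x(Z_t)$. Then $F$ is nondecreasing with values in $[0,1]$, and
$$F'(t)=\sum_xp_xI_x(t),\qquad e_x=\int_0^1p_xI_x(t)\,dt.$$

**Hypercontractivity.** Consider the product measure on $2^V$ with biases $b_x\in(0,1)$. The functions
$$\chi_S(W)=\prod_{x\in S}\frac{\mathbf 1_{x\in W}-b_x}{\sqrt{b_x(1-b_x)}}$$
form an orthonormal basis. Under this measure, every $f=\sum_S\hat f(S)\chi_S$ satisfies
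$$\sum_S\hat f(S)^2\prod_{x\in S}\frac{b_x(1-b_x)}3\le\big(\mathbb E|f|^{4/3}\big)^{3/2}.\tag{4}$$
Indeed, a bit of bias $b$ is $(4/3,2,\rho)$-hypercontractive whenever $\rho^2\le\sqrt{\min(b,1-b)}/3$, and hypercontractivity tensorizes [17, Chapters 9–10].

## 3 A Junta Theorem for Shapley Values

Section 3.1 shows that expected Shapley values identify a good set to verify. Section 3.2 shows that no strategy has better worst-case rates.

### 3.1 Upper Bounds

**Theorem 3.1.** *Let $\varphi$ be monotone, let $0<p\le1$, and suppose that $p_x\ge p$ for all $x$. Suppose that*
$$d:=\frac{\ln k}{\ln(2/p)}\ge2,$$
*and let $J$ contain every $x$ with $e_x>1/k$. Then*
$$\mathbb E\|\mathrm{Sh}-\mathrm{Sh}^J\|_r^r\le\frac{C_r}{d^{\,r-1}}\quad(1<r<\infty),\qquad\qquad \mathbb E\|\mathrm{Sh}-\mathrm{Sh}^J\|_\infty\le C\,\frac{\ln d}{d},$$
*where $C_r$ depends only on $r$ and $C$ is absolute.*

Since $\sum_xe_x\le1$, we may take for $J$ the $k$ variables of largest expected Shapley value. The case $r=2$ then gives $\mathrm{Var}(J)=O(\log(2/p)/\log k)$.

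To prove the theorem we treat each $t$ in (3) separately. Put
$$\Delta_t=A_t-\mathbb E[A_t\mid Z\cap J],\qquad v(t)=\mathbb E\|\Delta_t\|_2^2.$$
Then $\|\Delta_t\|_\infty\le1$, and (2) gives $v(t)\le1/(t(1-t))$. We improve on this in three lemmas. The first says that $A_t$ can only move when $F$ does.

**Lemma 3.2.** *For $0<t<1$ and $t\le u\le1$,*
$$\mathbb E\|A_u-A_t\|_\infty\le\frac{F(u)-F(t)}{\min(t,1-t)}.$$

*Proof.* Fix $Z$ and $x\in Z$. Let $P_+(t)=\mathbb E[\varphi(Z_t\cup x)\mid Z]$ and $P_-(t)=\mathbb E[\varphi(Z_t\setminus x)\mid Z]$. By monotonicity, $P_+\ge P_-$, and both increments $a_\pm=P_\pm(u)-P_\pm(t)$ are nonnegative. Since $T_t\varphi(Z)=tP_+(t)+(1-t)P_-(t)$,
$$T_u\varphi(Z)-T_t\varphi(Z)\ge ta_++(1-t)a_-\ge\min(t,1-t)\,|a_+-a_-|.$$
Now $a_+-a_-=A_u(Z)_x-A_t(Z)_x$, and the left-hand side does not depend on $x$. Maximize over $x$ and take expectations. ∎

The second lemma is a Fourier truncation. Probabilities may be arbitrarily close to 1, where (4) deteriorates. Thinning damps exactly those variables more strongly, so we truncate by a weighted degree that balances the two effects.

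**Lemma 3.3.** *For $0<t<1$ and $L>0$,*
$$v(t)\le\frac2{t(1-t)}\left[\exp\!\Big(-\frac{(1-t)L}2\Big)+\Big(\frac6{tp}\Big)^L\sum_{y\notin J}p_yI_y(t)^{3/2}\right].$$

*Proof.* Expand $\varphi$ in the basis for the biases $b_x=tp_x$, which describe the law of $Z_t$. Put $\kappa_x=1/(1-b_x)$ and $\kappa(S)=\sum_{x\in S}\kappa_x$. Let $\psi=\sum_{S\not\subseteq J}\hat\varphi(S)\chi_S$. The vector $t^{-1}DT_t(\varphi-\psi)$ depends only on $Z\cap J$. Conditional expectation minimizes squared error, so
$$v(t)\le t^{-2}\,\mathbb E\|DT_t\psi\|_2^2.$$

We have $T_t\chi_S=\prod_{x\in S}T_t\chi_{\{x\}}$, where
$$T_t\chi_{\{x\}}(Z)=\frac{t(\mathbf 1_{x\in Z}-p_x)}{\sqrt{b_x(1-b_x)}}.$$
These factors are independent and centered, with second moments
$$\lambda_x=\frac{t(1-p_x)}{1-b_x}=1-(1-t)\kappa_x.$$
Fix $x$. The function $D_xT_t\chi_S$ vanishes if $x\notin S$. For $S\ni x$, these functions are pairwise orthogonal and have second moments $t\kappa_x\prod_{y\in S\setminus x}\lambda_y$. Hence
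$$v(t)\le\frac1t\sum_{S\not\subseteq J}\hat\varphi(S)^2\sum_{x\in S}\kappa_x\prod_{y\in S\setminus x}\lambda_y.$$
Since $0\le\lambda_y\le\exp(-(1-t)\kappa_y)$ and $(1-t)\kappa_x\le1$, the inner sum is at most $\kappa(S)\exp(1-(1-t)\kappa(S))$. Using $z\exp(1-z)\le2\exp(-z/2)$, we obtain
$$v(t)\le\frac2{t(1-t)}\sum_{S\not\subseteq J}\hat\varphi(S)^2\exp\!\Big(-\frac{(1-t)\kappa(S)}2\Big).$$

By Parseval's identity, the sets with $\kappa(S)>L$ contribute at most $\exp(-(1-t)L/2)$ to this sum. For the other sets, note that $\kappa_x\ge1$ implies
$$\frac3{b_x(1-b_x)}\le\frac{3\kappa_x}{tp}\le\Big(\frac6{tp}\Big)^{\kappa_x}.$$
Also, $\hat\varphi(S)^2=b_y(1-b_y)\,\hat g_y(S\setminus y)^2$ for $y\in S$. Applying (4) to the $\{0,1\}$-valued function $g_y$ gives
$$\sum_{S\ni y,\ \kappa(S)\le L}\hat\varphi(S)^2\le p_y\Big(\frac6{tp}\Big)^LI_y(t)^{3/2}.$$
Summing over $y\notin J$ finishes the proof. ∎

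A small $e_y$ only makes $I_y(t)$ small on average over $t$. The third lemma finds a large set of values of $t$ that work for all $y\notin J$ at once.

**Lemma 3.4.** *Under the hypotheses of Theorem 3.1, suppose that $d\ge16$ and put $\varepsilon=k^{-1/16}$. There is a set $G\subseteq(0,1)$ of measure at least $1-4\varepsilon$ on which*
$$v(t)\le\frac2{t(1-t)}\left[\exp\!\Big(-\frac{(1-t)\,d}{32\log_2(6/t)}\Big)+2\varepsilon\right].$$

*Proof.* Note that $\varepsilon=(p/2)^{d/16}\le\min(p,2^{-d/16})$. Let $G$ consist of the $t\in[\varepsilon,1-\varepsilon]$ such that
$$F'(t)\le1/\varepsilon\qquad\text{and}\qquad F(t+\varepsilon^9)-F(t)\le\varepsilon^8.$$
The two left-hand sides are nonnegative, with integrals at most $1$ and $\varepsilon^9$. By Markov's inequality, each condition excludes measure at most $\varepsilon$.

Let $t\in G$ and $y\notin J$. Since $e_y\le\varepsilon^{16}$, some $u\in[t,t+\varepsilon^9]$ has $p_yI_y(u)\le\varepsilon^7$. As $p_yI_y(t)=\mathbb EA_t(Z)_y$, Lemma 3.2 gives $p_yI_y(t)\le2\varepsilon^7$, and so $I_y(t)\le2\varepsilon^6$. Therefore
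$$\sum_{y\notin J}p_yI_y(t)^{3/2}\le2\varepsilon^3F'(t)\le2\varepsilon^2.$$
Apply Lemma 3.3 with $L=d/(16\log_2(6/t))$. Since $6/(tp)\le(2/p)^{\log_2(6/t)}$, we have $(6/(tp))^L\le1/\varepsilon$, and the claim follows. ∎

*Proof of Theorem 3.1.* Let $\Delta=\mathrm{Sh}-\mathrm{Sh}^J=\int_0^1\Delta_t\,dt$. Since $\|\Delta\|_\infty\le1$ and $\|\Delta\|_1\le2$, we may assume that $d$ exceeds a constant depending only on $r$.

First let $2\le r<\infty$. The set $B=([0,1]\setminus G)\cup[0,d^{-2}]$ has measure $O(d^{-2})$. For $t\notin B$ and $s=1-t$, Lemma 3.4 gives
$$v(t)\le\frac4s\Big(\exp(-sd/128)+d^{-r}\Big).\tag{5}$$
For $t\ge1/2$, this follows from $\log_2(6/t)\le4$ and $\varepsilon\le2^{-d/16}$. For $d^{-2}<t<1/2$, we have $1/t\le d^2$, while the bracket in the lemma is at most $\exp(-d/(64\log_2(6d^2)))+2\varepsilon$, which decays faster than every power of $d$.

By Minkowski's inequality and $\|\Delta_t\|_\infty\le1$,
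$$\big(\mathbb E\|\Delta\|_r^r\big)^{1/r}\le\int_0^1v(t)^{1/r}\,dt.$$
On $B$ we use $v(t)\le1/(t(1-t))$, which contributes $O(|B|^{1-1/r})=O(d^{1/r-1})$. By (5), the rest contributes at most
$$2\int_0^1s^{-1/r}\Big(\exp\!\big(-\tfrac{sd}{128r}\big)+\tfrac1d\Big)\,ds=O_r(d^{1/r-1}).$$

For $1<r<2$, Hölder's inequality gives
$$\mathbb E\|\Delta\|_r^r\le(\mathbb E\|\Delta\|_1)^{2-r}(\mathbb E\|\Delta\|_2^2)^{r-1}=O(d^{1-r}).$$

Finally, $\mathbb E\|\Delta\|_\infty\le\int_0^1\min(1,\sqrt{v(t)})\,dt$. We use the bound 1 when $t\in B$ or $s\le256\ln d/d$. Elsewhere, (5) with $r=2$ gives $v(t)\le8/(sd^2)$, which contributes $O(1/d)$. ∎

### 3.2 Lower Bounds

Both bounds are tight, including the factor $\ln d$ that appears only in the maximum norm.

**Theorem 3.5.**

*(a) Let $p\le1/2$ and $d=\ln k/\ln(2/p)\ge2$. There is a monotone $\varphi$ such that, with all probabilities equal to $p$, every $k$-strategy has $\mathbb E\|\mathrm{Sh}-X\|_r\ge d^{1/r-1}/80$ for all $1<r<\infty$.*

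*(b) For all sufficiently large $k$, there is a monotone $\varphi$ such that, with all probabilities equal to $1/2$, every $k$-strategy has $\mathbb E\|\mathrm{Sh}-X\|_\infty=\Omega(\log\log k/\log k)$.*

*Proof.* After the strategy stops, obtain $Z'$ from $Z$ by resampling all unrevealed variables. The pairs $(Z,X)$ and $(Z',X)$ have the same law. Thus, in any norm,
$$\mathbb E\|\mathrm{Sh}(Z)-X\|\ge\tfrac12\,\mathbb E\|\mathrm{Sh}(Z)-\mathrm{Sh}(Z')\|.\tag{6}$$
In both constructions, $V$ consists of $N$ disjoint blocks of size $w$. We reveal a whole block whenever one of its variables is verified, so at most $k$ blocks are revealed.

(a) We use the tribes function [1]. Let $w$ be least with $\pi:=p^w\le1/(16k)$. Then $w\le2d+5\le5d$. Let $N=\lceil1/\pi\rceil$, and let $\varphi$ be true when some block is full.

With probability $N\pi(1-\pi)^{N-1}\ge1/4$, exactly one block is full in $Z$. Some revealed block is full with probability at most $k\pi\le1/16$. A given unrevealed block is full in $Z'$ with conditional probability $\pi\le1/16$. So, with probability at least $1/8$, the world $Z$ has a unique full block and this block is not full in $Z'$. Its $w$ variables then have value $1/w$ in $Z$ and $0$ in $Z'$. By (6), the error is at least $w^{1/r-1}/16\ge d^{1/r-1}/80$.

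(b) Let $w$ be least with $N:=\lfloor2^w/w\rfloor\ge2k$, so $w=\Theta(\log k)$. Let $\varphi$ be true on the sets that meet every block. Put
$$\sigma=\frac{\ln w}{2w},\qquad Y=\sum_{\text{blocks }U}\sigma^{|Z\cap U|}.$$
Then $\mathbb EY=N((1+\sigma)/2)^w\le\exp(\sigma w)/w=w^{-1/2}$.

Suppose that $Y\le1/2$ and that $Z$ meets some block in a single variable $x$. For $t\ge1-\sigma$, a union bound shows that $Z_t$ meets all the other blocks with probability at least $1-Y\ge1/2$. By (3), $\mathrm{Sh}_x(Z)\ge\sigma/2$.

At least $N/2\ge2^w/(4w)$ blocks are unrevealed, and each independently meets $Z$ in a single variable with probability $w2^{-w}$. So one of them does with probability at least $1-\exp(-1/4)>1/5$. The variable in the first such block is absent from $Z'$ with probability $1/2$. Thus $\|\mathrm{Sh}(Z)-\mathrm{Sh}(Z')\|_\infty\ge\sigma/2$ with probability at least $1/10-2w^{-1/2}$, and (6) concludes. ∎

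**Corollary 3.6.** *Fix $p\le1/2$ and let $\eta\to0$. Over monotone functions with probabilities at least $p$, the worst-case number of verifications needed is $2^{\Theta(1/\eta)}$ for mean squared Euclidean error $\eta$, and $(1/\eta)^{\Theta(1/\eta)}$ for expected maximum error $\eta$.*

Part (a), with $d=2$ and $p\to0$, also shows that the lower bound on the probabilities cannot be dropped from Theorem 3.1.

## 4 Other Shapley-Like Scores

A probability measure $\xi$ on $[0,1]$ defines a Shapley-like score in the sense of [14], through the coefficients
$$c_\xi(n,\ell)=\int t^\ell(1-t)^{n-1-\ell}\,d\xi(t).$$
These scores are the *semivalues* [3], and $\xi$ is the *mixing measure*. The score vector in the world $Z$ is $\mathrm{Sc}_\xi(Z)=\int A_t(Z)\,d\xi(t)$. Lebesgue measure gives the Shapley value. The point mass at $1/2$ gives the normalized Banzhaf value, with coefficients $2^{1-n}$.

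**Theorem 4.1.**

*(a) Suppose that $\xi$ has no atom. For all $p,\eta>0$ there is a $k$ with the following property. For every monotone $\varphi$ with probabilities at least $p$, the set $J$ of the $k$ variables of largest expected Shapley value satisfies*
$$\mathbb E\big\|\mathrm{Sc}_\xi-\mathbb E[\mathrm{Sc}_\xi\mid Z\cap J]\big\|_\infty\le\eta.$$

*(b) Suppose that $\xi$ has an atom. There is an $\eta>0$ such that, for every $k$, some monotone $\varphi$ with all probabilities $1/2$ forces $\mathbb E\|\mathrm{Sc}_\xi-X\|_\infty\ge\eta$ for every $k$-strategy.*

So a single ranking of the variables serves all atomless semivalues, whereas no bounded number of verifications suffices for the Banzhaf value.

*Proof.* (a) Let $\omega(a)$ be the supremum of the $\xi$-measures of intervals of length $a$. Since $\xi$ is atomless, $\omega(a)\to0$ as $a\to0$. Choose $\alpha\in(0,1/2)$ with $2\omega(\alpha)\le\eta/2$. Take $\varepsilon$ and $G$ from Lemma 3.4, with $k$ so large that $5\varepsilon\le\alpha/2$.

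For each $t\in[\alpha,1-\alpha]$ there is a $u\in G\cap[t,t+5\varepsilon]$. Lemma 3.2 gives
$$\mathbb E\|\Delta_t\|_\infty\le\sqrt{v(u)}+\frac2\alpha\big(F(t+5\varepsilon)-F(t)\big).$$
By Lemma 3.4, the first term tends to 0 as $k\to\infty$, uniformly in $t$ and in the instance. For the second term, Fubini's theorem gives
$$\int_{[\alpha,1-\alpha]}\big(F(t+5\varepsilon)-F(t)\big)\,d\xi(t)\le\int_0^1F'(u)\,\omega(5\varepsilon)\,du\le\omega(5\varepsilon),$$
which also tends to 0. The remaining values of $t$ contribute at most $2\omega(\alpha)\le\eta/2$.

(b) Inequality (6) applies equally to $\mathrm{Sc}_\xi$. Let $\tau$ be an atom, of mass $m$.

If $\tau=0$, take the disjunction of $k+1$ variables. Present variables have score at least $m$, and absent ones have score 0. Some variable is unverified, and it lies in exactly one of $Z,Z'$ with probability $1/2$. The error is therefore at least $m/4$.

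If $\tau>0$, let $V=\{x\}\sqcup U$ with $|U|=n$. Let $\varphi(W)=1$ when $x\in W$ and $|W\cap U|\ge\tau n/2$. Given the answers, $Z$ and $Z'$ are independent and at most $k$ of their variables are fixed. By the central limit theorem, when $n$ is large compared with $k$, the event
$$x\in Z\cap Z',\qquad |Z\cap U|\ge\frac n2+2\sqrt{n/\tau},\qquad |Z'\cap U|\le\frac n2-2\sqrt{n/\tau}$$
has probability at least some $c>0$ that depends only on $\tau$. On this event, $A_t(Z)_x\ge A_t(Z')_x$ for every $t$. Moreover, the number of elements of $U$ surviving a thinning at rate $\tau$ has variance at most $\tau n$. Chebyshev's inequality then gives $A_\tau(Z)_x\ge3/4$ and $A_\tau(Z')_x\le1/4$. The two scores of $x$ differ by at least $m/2$, so the error is at least $cm/4$. ∎

## 5 Residual Variance

We now bound $\mathrm{Var}(J)$ for an arbitrary set $J$, in terms of the expected Shapley values outside $J$.

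**Arbitrary probabilities.** The first bound needs no assumption on the probabilities. It comes from a deterministic inequality about deleting one player.

**Theorem 5.1.** *Let $\varphi$ be monotone. For every $Z$ and $y\in Z$,*
$$\|\mathrm{Sh}(Z)-\mathrm{Sh}(Z\setminus y)\|_2^2\le141\,\mathrm{Sh}_y(Z).$$
*Moreover, for all probabilities and every $J$,*
$$\mathrm{Var}(J)\le141\sum_{y\notin J}(1-p_y)\,e_y.$$

Both bounds are tight up to the constant. For the conjunction of all variables, with $Z=V$ and $J=V\setminus y$, they become equalities when 141 is replaced by 1.

Put $h_y=\int_0^1T_tg_y\,dt$. This function does not depend on $y$'s membership in $Z$, and $\mathrm{Sh}_y=\mathbf 1_{y\in Z}h_y$. For $x\ne y$,
$$\partial_yh_x=\int_0^1t\,T_t\partial_x\partial_y\varphi\,dt=\partial_xh_y,$$
which is Myerson's balanced contributions property [16]. It follows that
$$\|\partial_y\mathrm{Sh}\|_2^2=h_y^2+\|Dh_y\|_2^2.\tag{7}$$
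The Efron–Stein inequality [4] bounds the variance of any $f(Z)$ by $\sum_yp_y(1-p_y)\mathbb E(\partial_yf)^2$. Applying it to each coordinate, conditionally on $Z\cap J$, gives
$$\mathrm{Var}(J)\le\sum_{y\notin J}p_y(1-p_y)\,\mathbb E\big[h_y^2+\|Dh_y\|_2^2\big].\tag{8}$$
Since $0\le h_y\le1$ and $p_y\mathbb Eh_y=e_y$, Theorem 5.1 follows from (7), (8) and the next lemma. Its proof adapts the truncation argument behind the Hsu–Robbins–Erdős theorem [5, 9].

**Lemma 5.2.** *Let $g:2^V\to[0,1]$, let $\theta\in[0,1)$, and put $h=\int_\theta^1T_tg\,dt$. Then $\|Dh(Z)\|_2^2\le140\,h(Z)$ for every $Z$.*

*Proof.* Fix $Z$ and a unit vector $a\in\mathbb R^Z$. Draw $t$ uniformly from $(0,1)$, put $s=1-t$, and draw $Z_t$. By (1),
$$\langle a,Dh(Z)\rangle=\mathbb E\big[\mathbf 1_{t\ge\theta}\,g(Z_t)\,\Psi\big],\qquad\text{where }\Psi=\frac1s\sum_{x\in Z}a_x(\mathbf 1_{x\in Z_t}-t).$$
We claim that $\Pr[|\Psi|>\lambda]\le35/\lambda^2$ for every $\lambda>0$.

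Call $x$ *heavy* if $|a_x|>\lambda s$, and *light* otherwise. The event $s<2/\lambda^2$ has probability at most $2/\lambda^2$. The event that some heavy variable is missing from $Z_t$ has probability at most
$$\sum_x\int_0^{|a_x|/\lambda}s\,ds=\frac1{2\lambda^2}.$$
Outside these two events, the heavy part of $\Psi$ equals $\sum_{\text{heavy}}a_x$, whose absolute value is at most $1/(\lambda s)\le\lambda/2$.

Given $s$, the light part of $\Psi$ has fourth moment at most $s^{-4}\big(s\sum_{\text{light}}a_x^4+3s^2\big)$. So the probability that $s\ge2/\lambda^2$ and that the light part exceeds $\lambda/2$ in absolute value is at most
$$\frac{16}{\lambda^4}\left(\sum_{a_x\ne0}a_x^4\int_{|a_x|/\lambda}^\infty\frac{ds}{s^3}+3\int_{2/\lambda^2}^\infty\frac{ds}{s^2}\right)=\frac{32}{\lambda^2}.$$
This proves the claim. The random variable $\mathbf 1_{t\ge\theta}\,g(Z_t)$ lies in $[0,1]$ and has mean $h(Z)$. Therefore
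$$|\langle a,Dh(Z)\rangle|\le\int_0^\infty\min\big(h(Z),35/\lambda^2\big)\,d\lambda=2\sqrt{35\,h(Z)}.\qquad∎$$

**Bounded width.** A monotone function has *width* at most $w$ if each of its minimal true sets has at most $w$ elements. For such functions, the first moments determine the residual variance up to a constant factor. Define
$$\nu_y=\frac{1-p_y}{p_y}\,e_y^2,$$
and let $J_k$ consist of the $k$ variables of largest $\nu_y$, or of all variables if $k\ge|V|$.

**Theorem 5.3.** *Let $\varphi$ be monotone of width at most $w$, where $w\ge1$, and let all probabilities be at least $p$. Put $K=300\,w^2(8/p)^w$.*

*(a) For every $J$,*
$$\sum_{y\notin J}\nu_y\le\mathrm{Var}(J)\le K\sum_{y\notin J}\nu_y.$$

*(b) We have $\mathrm{Var}(J_k)\le K/(pk)$.*

*(c) Every $k$-strategy, adaptive or not, satisfies $\mathrm{Var}(J_{\lceil4Kk\rceil})\le4K\,\mathbb E\|\mathrm{Sh}-X\|_2^2$.*

Thus, on every instance, sorting by $\nu_y$ matches the best adaptive strategy up to constant factors in budget and error. The rate $1/k$ cannot be improved: apply (a) and (c) to a disjunction of $2\lceil4Kk\rceil$ variables with probabilities $1/2$.

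The proof rests on the following moment comparison.

**Lemma 5.4.** *Under the hypotheses of Theorem 5.3, $\mathbb E\big[h_y^2+\|Dh_y\|_2^2\big]\le K(\mathbb Eh_y)^2$ for every $y$.*

*Proof.* We drop the index $y$ and put $H=\mathbb Eh=\int_0^1I(t)\,dt$ and $K_0=(8/p)^{w-1}$.

If $g(W)=1$, then $W$ has a *witness*: a set $M\subseteq W$ of size at most $w-1$ such that $g(W')=1$ whenever $M\subseteq W'\subseteq W$. To find one, take a minimal true subset of $W\cup y$ and remove $y$, which it must contain. For $u\le t$, a witness in $Z_t$ survives further thinning to $Z_u$ with probability at least $(u/t)^{w-1}$. So $I(u)\ge(u/t)^{w-1}I(t)$. Integrating over $u\in[0,t]$ gives
$$I(t)\le wH/t.\tag{9}$$

Next we show that, for $\tau\in[1/2,1]$ and $t_1,t_2\in[0,1]$,
$$\mathbb E\big[T_{t_1}g(Z_\tau)\,T_{t_2}g(Z_\tau)\big]\le K_0\,I(\tau t_1/2)\,I(\tau t_2/2).\tag{10}$$
Let $W_1,W_2$ be conditionally independent thinnings of $Z_\tau$ at rates $t_1,t_2$. The left-hand side is $\Pr[g(W_1)=g(W_2)=1]$. Put $q_x=\tau p_x\ge p/2$. Independently give each $x$ a random label $\ell_x\subseteq\{1,2\}$, where $\emptyset$ and $\{1,2\}$ each have probability $q_x/4$ and each singleton has probability $1/2-q_x/4$. Let $W_i'=\{x\in W_i:i\in\ell_x\}$. Then
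$$\Pr[x\in W_i']=\frac{q_xt_i}2,\qquad\Pr[x\in W_1'\cap W_2']=\frac{q_x^2t_1t_2}4.$$
Hence $W_1'$ and $W_2'$ are independent, and $W_i'$ has the law of $Z_{\tau t_i/2}$. Given $W_1,W_2$ with witnesses $M_1,M_2$, both witnesses survive with probability
$$2^{-|M_1|-|M_2|}\prod_{x\in M_1\cap M_2}q_x\ge1/K_0.$$
This proves (10).

We use (10) twice. First we integrate it over $t_1,t_2$. Then we take $t_1=t_2=1$ and apply (9). For $\tau\in[1/2,1]$, this gives
$$\mathbb E\,h(Z_\tau)^2\le16K_0H^2,\qquad I(\tau)\le16w^2K_0H^2.$$
Split $h=h'+h''$, where $h'=\int_0^{1/2}T_tg\,dt=\frac12T_{1/2}h$. By (2) and Lemma 5.2 respectively,
$$\mathbb E\|Dh'\|_2^2\le\tfrac14\mathbb E\,h(Z_{1/2})^2\le4K_0H^2,\qquad \mathbb E\|Dh''\|_2^2\le140\int_{1/2}^1I(\tau)\,d\tau\le1120\,w^2K_0H^2.$$
Altogether, $\mathbb E[h^2+\|Dh\|_2^2]\le(16+8+2240w^2)K_0H^2\le KH^2$. ∎

*Proof of Theorem 5.3.* Since $\nu_y=p_y(1-p_y)(\mathbb Eh_y)^2$, the upper bound in (a) follows from (8) and Lemma 5.4. Fewer than $k$ variables have $e_y>1/k$, so
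$$\sum_{y\notin J_k}\nu_y\le\sum_{y:\,e_y\le1/k}\frac{e_y^2}p\le\frac1{pk}.$$
This gives (b).

For the lower bounds, consider any strategy. Let $\mathcal F$ be its transcript, including its random choices, and let $U_y$ be the event that it does not verify $y$. Given $\mathcal F$, on $U_y$, the bit $\mathbf 1_{y\in Z}$ still has bias $p_y$ and is independent of $h_y$. The conditional variance of $\mathrm{Sh}_y$ is then at least $p_y(1-p_y)\mathbb E[h_y\mid\mathcal F]^2$. By Jensen's inequality,
$$\mathbb E(\mathrm{Sh}_y-X_y)^2\ge p_y(1-p_y)\big(\mathbb E[\mathbf 1_{U_y}h_y]\big)^2.\tag{11}$$
For a fixed set $J$, summing over $y\notin J$ gives the lower bound in (a).

For (c), suppose that $y$ is verified with probability at most $1/(4K)$. Cauchy–Schwarz and Lemma 5.4 give $\mathbb E[(1-\mathbf 1_{U_y})h_y]\le\frac12\mathbb Eh_y$, so the right-hand side of (11) is at least $\nu_y/4$. At most $4Kk$ variables are verified with a larger probability. Hence
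$$\mathbb E\|\mathrm{Sh}-X\|_2^2\ge\frac14\sum_{y\notin J_{\lceil4Kk\rceil}}\nu_y\ge\frac{\mathrm{Var}(J_{\lceil4Kk\rceil})}{4K}.\qquad∎$$

## 6 Probabilistic Databases

A tuple-independent database is a finite set of facts with independent probabilities. A Boolean query $q$ defines a Boolean function on its subsets, the *provenance* of $q$. The provenance is monotone when $q$ is, as for regular path queries and Datalog. If $q$ is a union of conjunctive queries (UCQ) with at most $w$ atoms per disjunct, the provenance has width at most $w$. Theorems 3.1 and 5.3 therefore give the following.

**Corollary 6.1.** *Fix $p>0$, and consider tuple-independent databases whose probabilities are at least $p$.*

1. *For every monotone Boolean query, verifying the $k$ facts of largest expected Shapley value leaves residual variance $O(1/\log k)$ and expected maximum error $O(\log\log k/\log k)$. The constants depend only on $p$.*
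2. *For every Boolean UCQ, verifying $J_k$ leaves residual variance $O(1/k)$. On every database, this variance is within a constant factor of the least achievable by a set of $k$ facts. The constants depend only on $p$ and the query.*

The rate $1/k$ does not extend to recursive queries. The function in Theorem 3.5(a) is the provenance of source-to-target reachability on $N$ internally disjoint paths of length $w$.

**Computation.** Selecting the facts and forming the estimate only require expected Shapley values, computed before and after verification. By [14, Section 5], both steps take polynomial time whenever probabilistic evaluation of $q$ does, and in particular for safe UCQs.

For other monotone queries that can be evaluated in polynomial time, sampling suffices for item 1. Indeed, $e_x$ is the probability that $x$ is pivotal in a random ordering of a random world. Estimate each $e_x$ within $1/(4k)$, and select the facts whose estimate exceeds $3/(4k)$. With high probability, this gives fewer than $2k$ facts and meets the hypothesis of Theorem 3.1. The vector $\mathrm{Sh}^J$ can then be approximated additively in the same way.

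## 7 Related Work

**Shapley values under uncertainty.** Expected Shapley-like scores and their complexity are the subject of [14]. Heese et al. [7] consider games with noisy payoffs. Jia and Pei [10] treat the Shapley value of randomly sampled data as a random variable, and give formulas and estimators for its mean and variance. We know of no earlier bound on how much of the realized game must be observed to estimate its Shapley values.

**Influences and thresholds.** The closest work technically is that of Kalai and Lifshitz [13], which sharpens a theorem of Kalai [12]. They prove that a monotone function whose Shapley values are all at most $\delta$ has a threshold interval of length $O(1/\log(1/\delta))$. Their proof selects a bias at which the total influence is small. It then combines the Kahn–Kalai–Linial method [11] with the Fourier formula for one-sided noise [15]. Lemmas 3.3 and 3.4 use the same ingredients.

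Their conclusions concern the acceptance probability and the power indices of one fixed game. Ours concern the whole Shapley vector of a random subgame, and allow influential variables and unequal probabilities. They also prove an upper bound of the form $\log\log/\log$ for a different quantity, the largest Shapley value of a balanced function with small Banzhaf values. Their example for that bound does not attain the $\log\log$ factor.

Friedgut's junta theorem [6] is the model for Theorem 3.1. It approximates $\varphi$ itself and needs bounded total influence, which we do not assume. Euclidean bounds on semivalue vectors, in the spirit of (2), go back to Holzman, Lehrer and Linial [8].

**Data cleaning.** Choosing data to clean so as to reduce the uncertainty of a query result has been studied with entropy-based objectives [2] and variance-based objectives [19]. In our setting, the uncertain quantity is the explanation of the result.

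## 8 Conclusion

For monotone functions with independent probabilities bounded below, expected Shapley values identify a bounded set of facts that approximately determines the actual Shapley values, at optimal worst-case rates. For UCQs they also give a strategy that is optimal, up to constant factors, on every instance.

Two quantitative questions remain open. Our lower bound in the maximum norm is for probabilities $1/2$, and we do not know the optimal dependence on $p$ in that norm as $p\to0$. We also do not know whether the constant 141 in Theorem 5.1 can be replaced by 1.
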